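\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathsf{S}}
\newcommand{\Md}{\mathsf{M}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\allowdisplaybreaks
\title[A volume formula for the SRW convergence rate]{A volume formula for the convergence rate of empirical measures in the subspace robust Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that on any bounded convex subset of a separable Banach space, the worst-case convergence rate of empirical measures in the subspace robust Wasserstein distance is $\sup_d v_d\,n^{-1/d}$, apart from low-dimensional terms. Here $v_d^d$ is the largest volume of an image of the set under $d$ functionals of norm at most one, and the constants depend on neither the set nor the space. The same quantity governs the gap between the subspace robust and projection robust distances. In particular, the unit ball admits a uniform rate, or a dimension-free Cram\'er--Wold theorem, if and only if the space has nontrivial type. The main step is a volume formula for the uniform covering numbers of convex classes of functions.
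\end{abstract}
\keywords{subspace robust Wasserstein distance; empirical measure; uniform entropy; type; Cram\'er--Wold theorem}
\subjclass[2020]{60B10, 60B11, 46B09, 52A23, 62R20}
\maketitle

\section{Introduction}

\subsection{Background}
Let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ be the empirical measure of $n$ independent samples from a probability measure $\mu$. The worst-case Wasserstein distance $W_p(\mu,\mu_n)$ is governed by the covering numbers of the set on which $\mu$ lives \cite{Dudley,Lei,SP,WB}. It is of order $n^{-1/d}$ on a ball of fixed dimension $d>2p$, and it does not tend to zero on a ball of infinite dimension.

Paty and Cuturi \cite{Paty} studied two distances that only see low-dimensional projections. On a Hilbert space $\mathcal H$, the \textbf{projection robust} and \textbf{subspace robust Wasserstein distances} are given by
\begin{align*}
PRW_k^2(\mu,\nu)&=\sup_{\dim F=k}\ \inf_{\pi\in\Pi(\mu,\nu)}\int\|P_F(x-y)\|^2\,d\pi(x,y),\\
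SRW_k^2(\mu,\nu)&=\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{\dim F=k}\int\|P_F(x-y)\|^2\,d\pi(x,y),
\end{align*}
where $\Pi(\mu,\nu)$ is the set of couplings and $P_F$ is the orthogonal projection onto $F$. The second distance is a convex relaxation of the first. It asks for one coupling that serves all subspaces at once.

Vasan \cite{Vasan} showed that this stronger requirement still allows a dimension-free rate. If $\dim\mathcal H=\infty$ and $q>2$, then the supremum of $(\E\,SRW_k^2(\mu,\mu_n))^{1/2}$ over all $\mu$ with $\int\|x\|^qd\mu\le1$ lies between
\begin{equation}\label{vasan}
c\sqrt{\frac{\min\{k,\log n\}}{\log n}}\qquad\text{and}\qquad C_q\sqrt{\frac{\min\{k,\log n\}\log\log n}{\log n}}.
\end{equation}
The upper bound is reduced to $k=1$ by the inequality $SRW_k\le\sqrt k\,SRW_1$, and is then proved by diagonalizing the second moment operator.

This result raises two questions. Since the unit ball of $\mathcal H$ is not compact, what takes the place of covering numbers in determining the rate? And how much can be lost in passing from $PRW$ to $SRW$? Both questions make sense for any norm. For probability measures on a separable Banach space $E$ and $1\le p<\infty$, we define the \textbf{subspace robust $p$-Wasserstein distance} by
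\begin{equation}\label{defS}
\Sd_p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{f\in B_{E^*}}\left(\int|f(x-y)|^p\,d\pi(x,y)\right)^{1/p},
\end{equation}
where $B_{E^*}$ is the dual unit ball. On a Hilbert space, $\Sd_2=SRW_1$. The projection robust counterpart of $\Sd_1$ is the \textbf{max-sliced distance}
\[
\Md(\mu,\nu)=\sup_{f\in B_{E^*}}W_1(f_\#\mu,f_\#\nu).
\]

Boedihardjo \cite{March} obtained empirical rates for $\Md$ in Banach spaces. On the Euclidean unit ball of $\R^d$, Bobkov and G\"otze \cite{BG} proved the quantitative Cram\'er--Wold theorem $W_1\le C\,\Md^{2/(d+2)}$, whose exponent is sharp \cite{NWS} and degenerates as $d\to\infty$. We are not aware of earlier dimension-free results for \eqref{defS} on the unit ball of a non-Hilbertian space.

\subsection{Contribution}
We answer both questions for every bounded convex set $K$ in every separable Banach space. For $\ff=(f_1,\dots,f_d)\in(B_{E^*})^d$, let $\ff(K)=\{(f_1(x),\dots,f_d(x)):x\in K\}\subset\R^d$, and put
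\begin{equation}\label{defV}
v_d(K)=\sup_{\ff\in(B_{E^*})^d}\vol\big(\ff(K)\big)^{1/d},\qquad V_K(N)=\sup_{d\ge1}\frac{v_d(K)}{N^{1/d}}\quad(N\ge1).
\end{equation}
A comparison of volumes shows that $n$ points cannot approximate $\ff(K)$ to an accuracy better than $\vol(\ff(K))^{1/d}n^{-1/d}$ per coordinate, up to a constant. We prove that, apart from low-dimensional fluctuations, there is no other obstruction. The function $V_K$ gives the rate of the empirical measure, the minimax rate over all estimators, and the modulus of continuity of $\Sd_2$ with respect to $\Md$. Taking $K$ to be a Hilbert ball leads to the removal of the factor $\log\log n$ in \eqref{vasan}.

\subsection{Main results}
Throughout, $K$ is a bounded closed convex subset, with more than one point, of a real separable Banach space $E$. We write $\mathcal P(K)$ for the set of Borel probability measures on $K$.

\begin{theorem}\label{main}
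Let $1\le p<\infty$ and $n\ge2$, and put $\Psi=V_K(n)+v_1(K)\,n^{-1/(2p)}$. Then
\begin{align*}
c\,\Psi\le\inf_{\widehat\mu}\sup_{\mu\in\mathcal P(K)}\big(\E\,\Sd_p^p(\mu,\widehat\mu)\big)^{1/p}
&\le\sup_{\mu\in\mathcal P(K)}\big(\E\,\Sd_p^p(\mu,\mu_n)\big)^{1/p}\\
&\le C_p\left(\Psi+v_{2p}(K)\frac{\log n}{n^{1/(2p)}}\right).
\end{align*}
The infimum is over all estimators based on $n$ independent samples of $\mu$, and $v_{2p}(K)=0$ if $2p$ is not an integer. The constant $c>0$ is universal and $C_p$ depends only on $p$.
\end{theorem}

\begin{remark}
If $\dim K>2p$, both terms containing $n^{-1/(2p)}$ are $o(V_K(n))$, so the rate is exactly $V_K(n)$. The last term cannot be dropped in general, because for $p=1$ and a square in the plane the error is at least of order $\sqrt{\log n/n}$ \cite{AKT}. We do not determine the best logarithmic factor in the critical dimension $2p$.
\end{remark}

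Theorem \ref{main} rests on the following geometric result. Let $\mathcal R$ be the set of finitely supported probability measures on $B_{E^*}$. For $\rho\in\mathcal R$ and $1\le r<\infty$, define the seminorm $\|x\|_{\rho,r}=(\int|f(x)|^r\,d\rho(f))^{1/r}$.

\begin{theorem}\label{entropy}
Let $1\le r<\infty$ and $N\ge1$. For every $\rho\in\mathcal R$, the set $K$ can be partitioned into at most $N$ Borel sets of $\|\cdot\|_{\rho,r}$-diameter at most $C_rV_K(N)$, where $C_r$ depends only on $r$. For some $\rho\in\mathcal R$, this is impossible with diameter $V_K(N)/6$.
\end{theorem}

\begin{remark}
If $K$ is viewed as a convex class of functions on $B_{E^*}$, Theorem \ref{entropy} computes its uniform (Koltchinskii--Pollard) covering numbers up to a constant factor in the radius. For general classes, Mendelson and Vershynin \cite{MV} bounded the logarithm of these numbers by the combinatorial dimension times a logarithmic factor, and Rudelson and Vershynin \cite{RV} removed that factor under a regularity assumption. Theorem \ref{entropy} requires convexity but no regularity. It also determines the covering number itself rather than the order of its logarithm, which is what allows the same $n$ on both sides of Theorem \ref{main}.
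\end{remark}

The loss in passing from the projection robust to the subspace robust distance is measured by
\[
\omega_K(\delta)=\sup\{\Sd_2(\mu,\nu):\ \mu,\nu\in\mathcal P(K),\ \Md(\mu,\nu)\le\delta\}.
\]
An upper bound on $\omega_K$ is a Cram\'er--Wold theorem: if each pair of one-dimensional marginals can be coupled well, then one coupling works for all of them.

\begin{theorem}\label{CW}
There are universal constants $a,c,C>0$ such that, if $K$ has diameter $1$ and $0<\delta\le1/2$, then
\[
c\,V_K(\delta^{-24})\le\omega_K(\delta)\le C\,V_K(\delta^{-1/a}).
\]
\end{theorem}

For unit balls, the rates are determined by the type of the dual space, and a moment condition can replace boundedness.

\begin{corollary}\label{banach}
Suppose that $\dim E=\infty$ and $1\le p<q$. For $n\ge3$, let $R_n$ be the supremum of $(\E\,\Sd_p^p(\mu,\mu_n))^{1/p}$ over all $\mu$ with $\int\|x\|^q\,d\mu\le1$. Let $s\in[1,2]$ be the supremum of the types of $E^*$.
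\begin{enumerate}
\item[(a)] $c\,V_{B_E}(n)\le R_n\le C_{p,q}V_{B_E}(n)$, with constants independent of $E$.
\item[(b)] $R_n=(\log n)^{-(1-1/s)+o(1)}$. If $E^*$ has type $s$, then
\[
R_n\asymp(\log n)^{-(1-1/s)},\qquad\omega_{B_E}(\delta)\asymp\big(\log(1/\delta)\big)^{-(1-1/s)}\quad(\delta\to0).
\]
\item[(c)] The following are equivalent: $R_n\to0$; $\omega_{B_E}(\delta)\to0$ as $\delta\to0$; $E$ has nontrivial type.
\end{enumerate}
\end{corollary}

\begin{remark}
On $L_r[0,1]$ the rate is $(\log n)^{-1/\max\{r,2\}}$ for $1<r<\infty$, and there is no uniform rate on $L_1[0,1]$ or $C[0,1]$. On a Hilbert space, we may combine (b) with the bounds $SRW_k\le\sqrt k\,SRW_1$ and $\E\,SRW_k^2(\mu,\mu_n)\le2$ from \cite{Vasan}. This shows that the lower bound in \eqref{vasan} is the true order. Since $\Md\le PRW_k$, it also shows that measures on the Hilbert ball with $PRW_k(\mu,\nu)\le\delta\le1/2$ satisfy $SRW_k(\mu,\nu)\le C\sqrt{k/\log(1/\delta)}$.
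\end{remark}

\subsection{Some definitions and notations}
\begin{itemize}
\item $c,C$ denote positive universal constants, and subscripts indicate dependence on parameters. The constants implicit in $\asymp$ do not depend on $n$, $d$ or $\delta$.
\item $\|\cdot\|_2$ is the Euclidean norm, $B_2^d$ is its unit ball in $\R^d$, and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.
\item $[M]=\{1,\dots,M\}$. For $L\subset\R^M$ and $\sigma\subset[M]$, $L_\sigma\subset\R^\sigma$ is the \textbf{coordinate projection} of $L$. Its volume is computed in $\R^\sigma$, and $\vol(L_\emptyset)=1$. All cubes have sides parallel to the axes.
\item For $\rho\in\mathcal R$, the \textbf{transport cost} associated with $\rho$ is
\[
\mathcal T_{\rho,p}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|_{\rho,p}^p\,d\pi(x,y).
\]
\item A Banach space has \textbf{type} $t$ if, for some constant $T$, all finite sequences satisfy $\E\|\sum\varepsilon_ix_i\|\le T(\sum\|x_i\|^t)^{1/t}$, where the $\varepsilon_i$ are independent uniform signs. The type is \textbf{nontrivial} if $t>1$.
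\item We omit $K$ from $v_d(K)$ and $V_K$ when it is clear. Note that $v_d\le v_1=\operatorname{diam}K$, that $V$ is non-increasing, and that $V(N)\ge v_1/N$.
\end{itemize}

\subsection{Idea of proof of Theorem \ref{main}}
\begin{itemize}
\item \textbf{Upper bound.} In place of the leading eigenvectors used in \cite{Vasan}, we choose a set of functionals, say $k$ of them, on which a thickening of $K$ has the largest normalized volume. Maximality forces the fibres over these functionals to be small: after rescaling, a projection of a fibre can contain a cube of large side $s$ only if its dimension is $O(k/s)$. A counting argument then splits each fibre into $e^{O(k)}$ pieces. A constant change of scale absorbs this factor into the $k$-dimensional volume, which proves Theorem \ref{entropy}.

The partitions so obtained depend on $\rho$. The minimax theorem turns them into one Markov matrix on the sample that moves every functional only slightly, in the spirit of spanning trees with low crossing number \cite{CW}. We apply such matrices at all dyadic values of $N$ to transport one half of a sample of size $2n$ onto the other.

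\item \textbf{Lower bound.} By volume, $K$ contains $16n$ points that are separated by $cV(n)$ in some seminorm $\|\cdot\|_{\rho,1}$. If $\mu$ is spread over $2n$ randomly chosen ones, then no estimator can locate the atoms that were not sampled.
\end{itemize}

\subsection{Organization of this paper}
\begin{itemize}
\item Section \ref{prelim} collects the tools that we need.
\item Section \ref{upper} contains the proofs of Theorem \ref{entropy} and of the upper bound in Theorem \ref{main}.
\item Section \ref{lower} contains the proof of the lower bound in Theorem \ref{main}.
\item Section \ref{CWsec} contains the proof of Theorem \ref{CW}.
\item Section \ref{examples} contains the proof of Corollary \ref{banach} and further examples.
\end{itemize}

\section{Some useful preliminary results}\label{prelim}

\subsection{Some results on the subspace robust distance}
By the gluing lemma and Minkowski's inequality, $\Sd_p$ satisfies the triangle inequality. Also $\Sd_1\le\Sd_p\le W_p$, so $\Sd_p(\mu,\mu_n)$ is a continuous function of the sample.

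We use the minimax theorem \cite{Fan} in the following form. If $\mathcal C$ is a compact convex set and $\phi_f$, $f\in B_{E^*}$, are lower semicontinuous affine real functions on $\mathcal C$, then
\begin{equation}\label{minimax}
\min_{u\in\mathcal C}\ \sup_{f\in B_{E^*}}\phi_f(u)=\sup_{\rho\in\mathcal R}\ \min_{u\in\mathcal C}\int\phi_f(u)\,d\rho(f).
\end{equation}
In Euclidean space with $p=2$, the first part of the next lemma is due to Paty and Cuturi \cite{Paty}.

\begin{lemma}\label{dual}
If $\mu,\nu$ have finite $p$-th moments, then $\Sd_p^p(\mu,\nu)=\sup_{\rho\in\mathcal R}\mathcal T_{\rho,p}(\mu,\nu)$. Moreover, if $\mu_n'$ is an independent copy of $\mu_n$, then $\E\,\Sd_p^p(\mu,\mu_n)\le\E\,\Sd_p^p(\mu_n',\mu_n)$.
\end{lemma}

\begin{proof}
The first claim is \eqref{minimax} for the weakly compact set $\Pi(\mu,\nu)$. Transport costs are convex in the marginals \cite[Theorem 4.8]{Villani}, and $\E\mu_n'=\mu$. Hence, for fixed $\nu$ and $\rho$,
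\[
\mathcal T_{\rho,p}(\mu,\nu)\le\E\,\mathcal T_{\rho,p}(\mu_n',\nu)\le\E\,\Sd_p^p(\mu_n',\nu).
\]
Take the supremum over $\rho$, set $\nu=\mu_n$, and integrate.
\end{proof}

\subsection{Some results on volumes}
If $\rho=\frac1d\sum_{i=1}^d\delta_{f_i}$ and $B$ is a $\|\cdot\|_{\rho,1}$-ball of radius $\epsilon$, then $\ff(B)$ lies in an $\ell_1^d$-ball of radius $\epsilon d$. Therefore
\begin{equation}\label{ball}
\vol\big(\ff(B)\big)\le\frac{(2\epsilon d)^d}{d!}\le(2e\epsilon)^d.
\end{equation}
Both parts of the next lemma are classical. The second is due to Rogers and Shephard \cite{RS}.

\begin{lemma}\label{volumes}
Let $L\subset\R^M$ be nonempty, compact and convex, and let $\sigma,\tau\subset[M]$ be disjoint, with $|\sigma|=k$ and $|\tau|=j\ge1$.
\begin{enumerate}
\item[(a)] $\vol(L_\sigma+[0,1]^\sigma)=\sum_{\alpha\subset\sigma}\vol(L_\alpha)$.
\item[(b)] Every fibre $F=\{y\in\R^\tau:(z,y)\in L_{\sigma\cup\tau}\}$, $z\in L_\sigma$, satisfies
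\[
\vol(F)\vol(L_\sigma)\le\binom{k+j}{j}\vol(L_{\sigma\cup\tau}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the segment $[0,e_i]$ to a convex set increases its volume by the volume of its projection along $e_i$. This gives (a) by induction.

For (b), let $0\le\lambda\le1$. By convexity, the fibre over any point of $(1-\lambda)z+\lambda L_\sigma$ contains a translate of $(1-\lambda)F$. So the fibres have volume at least $(1-\lambda)^j\vol(F)$ over a set of volume $\lambda^k\vol(L_\sigma)$. Integrating over the levels,
\[
\vol(L_{\sigma\cup\tau})\ge\vol(F)\vol(L_\sigma)\int_0^1j(1-\lambda)^{j-1}\lambda^k\,d\lambda,
\]
and the integral equals $\binom{k+j}{j}^{-1}$.
\end{proof}

\subsection{Convex sets without large cubes}
The arguments in this subsection are variants of those in \cite{MV,RV}, which build on Pajor's form of the Sauer--Shelah lemma \cite{Pajor}. In particular, Lemma \ref{regular} is essentially a case of the main estimate of \cite{RV}. We give direct proofs of the statements that we use.

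Let $\Omega$ be a finite set. Two elements of $\{0,1,*\}^\Omega$ \emph{conflict} at $w\in\Omega$ if one equals $0$ and the other equals $1$ there. A family \emph{shatters} $T\subset\Omega$ if every element of $\{0,1\}^T$ is the restriction of one of its members.

\begin{lemma}\label{count}
Let $\Omega$ be a finite probability space, $0<\eta\le1$ and $D\ge0$. Suppose that any two distinct members of a nonempty family $\mathcal A\subset\{0,1,*\}^\Omega$ conflict on a set of measure at least $\eta$, and that $\mathcal A$ shatters no set with more than $D$ elements. Then $\log|\mathcal A|\le CD\log^2(8/\eta)$.
\end{lemma}

\begin{proof}
We may assume that $|\mathcal A|\ge2$. Then a singleton is shattered, so we may take $D$ to be a positive integer. Draw $m=\lceil16\eta^{-1}\log|\mathcal A|\rceil$ independent points of $\Omega$. By Chernoff's inequality, a given pair conflicts at fewer than $\eta m/2$ of them with probability at most $e^{-\eta m/8}\le|\mathcal A|^{-2}$. Fix an outcome in which this happens for no pair, and let $\Omega'$ be the set of points drawn.

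For nonempty $\mathcal B\subset\mathcal A$, let $\mathrm{sh}(\mathcal B)$ be the number of subsets of $\Omega'$ shattered by $\mathcal B$, including the empty set. Put $\ell=\log_2(8/\eta)$. We show by induction that $\mathrm{sh}(\mathcal B)\ge|\mathcal B|^{1/\ell}$.

This is clear if $|\mathcal B|=1$. Otherwise, averaging over the $m$ points gives $w\in\Omega'$ for which the families $\mathcal B_i=\{b\in\mathcal B:b(w)=i\}$, $i=0,1$, satisfy
\[
|\mathcal B_0||\mathcal B_1|\ge\frac\eta2\binom{|\mathcal B|}2\ge\frac\eta8|\mathcal B|^2.
\]
Each of them therefore has at least $\eta|\mathcal B|/8$ members. A set $T$ shattered by $\mathcal B_0$ or $\mathcal B_1$ does not contain $w$, and if both shatter $T$, then $\mathcal B$ also shatters $T\cup\{w\}$. Hence
\[
\mathrm{sh}(\mathcal B)\ge\mathrm{sh}(\mathcal B_0)+\mathrm{sh}(\mathcal B_1)\ge2\big(\eta|\mathcal B|/8\big)^{1/\ell}=|\mathcal B|^{1/\ell}.
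\]

On the other hand, $\mathrm{sh}(\mathcal A)\le\sum_{j\le D}\binom mj\le(e(1+m/D))^D$. So $y=D^{-1}\log|\mathcal A|$ satisfies
\[
y\le\ell\log\big(e(2+16y/\eta)\big)\le C\ell^2+\ell\sqrt y,
\]
which gives $y\le C\ell^2$ after enlarging $C$.
\end{proof}

\begin{lemma}\label{regular}
Let $1\le r<\infty$ and $k\ge0$, and let $L\subset\R^M$ be compact and convex. Suppose that $|\tau|\le22k/s$ whenever $L_\tau$ contains a cube of side $s\ge32$. Then, for every probability measure $\rho$ on $[M]$, the set $L$ can be partitioned into at most $e^{b_rk}$ Borel sets of $L_r(\rho)$-diameter at most $256$, where $b_r>0$ depends only on $r$.
\end{lemma}

\begin{proof}
For integers $l\ge6$, put $\eta_l=2^{-(r+1)l}$. Call two points $x,y$ \emph{$l$-close} if $\rho\{i:|x_i-y_i|>2^l\}\le\eta_l$. Let $\mathcal N\subset L$ be a finite set whose points are all $(l+1)$-close to one point $u$, and no two of which are $l$-close. We claim that
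\begin{equation}\label{onelevel}
\log|\mathcal N|\le Cr^2l^22^{-l}k.
\end{equation}

Divide each interval $[u_i-2^{l+1},u_i+2^{l+1}]$ into eight closed intervals $I_{i,1},\dots,I_{i,8}$ of length $2^{l-1}$. Equip $\Omega=[M]\times[8]$ with the product of $\rho$ and the uniform measure. To each $x\in\mathcal N$ we associate
\[
\widehat x(i,a)=\begin{cases}0&\text{if }x_i\le\min I_{i,a},\\1&\text{if }x_i\ge\max I_{i,a},\\ *&\text{otherwise.}\end{cases}
\]
Let $x,y\in\mathcal N$ be distinct. On a set of indices $i$ of measure at least $\eta_l-2\eta_{l+1}\ge\eta_l/2$, the numbers $x_i,y_i$ are within $2^{l+1}$ of $u_i$ and differ by more than $2^l$. For each such $i$, one of the intervals $I_{i,a}$ lies between them. Thus $\widehat x$ and $\widehat y$ conflict on a set of measure at least $\eta_l/16$.

Suppose that the functions $\widehat x$ shatter $T\subset\Omega$. No two elements of $T$ have the same index $i$, since a number cannot lie both below one interval and above a higher one. Let $\tau$ be the set of indices occurring in $T$. Then $L_\tau$ has a point beyond each vertex of the cube $\prod_{(i,a)\in T}I_{i,a}$, in every coordinate. So the support function of $L_\tau$ dominates that of the cube, and $L_\tau$ contains the cube. The side is $2^{l-1}\ge32$, whence $|T|\le44\cdot2^{-l}k$. Lemma \ref{count} now gives \eqref{onelevel}.

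Start with the trivial partition, at a level $l$ so large that all coordinates of all differences of points of $L$ are at most $2^l$ in absolute value. Then refine it one level at a time, down to $l=6$. Given a part whose points are $(l+1)$-close to one point, take a maximal subset with no two points $l$-close, and assign each point of the part to the first element of this subset to which it is $l$-close. By \eqref{onelevel}, the final number of parts is at most $\exp(Cr^2k\sum_ll^22^{-l})=e^{b_rk}$.

Two points $x,y$ in the same final part satisfy $\rho\{|x-y|>2^{l+1}\}\le2\eta_l$ for all $l\ge6$. Therefore
\[
\|x-y\|_{L_r(\rho)}^r\le2^{7r}+\sum_{l\ge6}2^{(l+2)r}\cdot2\eta_l\le2^{7r}+4^r\le256^r.\qedhere
\]
\end{proof}

\section{Proof of upper bound in Theorem \ref{main}}\label{upper}
We prove Theorem \ref{entropy} in Part I, pass from partitions to couplings in Part II, and combine the two in Part III.

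\subsection{Part I: Proof of Theorem \ref{entropy}}
\begin{proof}
Let $\rho$ be supported on $f_1,\dots,f_M$, and regard it as a measure on $[M]$. Put $A=16e^{2b_r}$, and let $L\subset\R^M$ be the closure of $\ff(K)/(AV(N))$. By \eqref{defV},
\begin{equation}\label{hyp}
\vol(L_\alpha)\le NA^{-|\alpha|}\qquad\text{for all }\alpha\subset[M].
\end{equation}
It suffices to cover $L$ by at most $N$ Borel sets of $L_r(\rho)$-diameter at most $256$. Making these sets disjoint and pulling them back to $K$ then proves the first assertion with $C_r=256A$.

\smallskip
\emph{Step 1: a projection of maximal volume.} Let $\widetilde L=L+[0,1]^M$. By Lemma \ref{volumes}(a),
\[
Z(\sigma):=\vol(\widetilde L_\sigma)=\sum_{\alpha\subset\sigma}\vol(L_\alpha)\ge1.
\]
Choose $\sigma\subset[M]$, possibly empty, that maximizes $4^{-|\sigma|}Z(\sigma)$, and let $k=|\sigma|$. We claim that
\begin{equation}\label{gain}
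Z(\sigma)\le N(16/A)^{k/2}=Ne^{-b_rk}.
\end{equation}
This is clear if $k=0$, so let $k\ge1$. At most $2^{k-1}$ sets $\alpha\subset\sigma$ have $|\alpha|<k/2$. By maximality, each of them satisfies
\[
\vol(L_\alpha)\le Z(\alpha)\le4^{|\alpha|-k}Z(\sigma)\le2^{-k}Z(\sigma).
\]
Together they contribute at most half of the sum $Z(\sigma)$. Applying \eqref{hyp} to the remaining terms gives $Z(\sigma)\le2\cdot2^kNA^{-k/2}$, which implies \eqref{gain}.

\smallskip
\emph{Step 2: covering the projection.} A cube $z-[0,1]^\sigma$ meets $L_\sigma$ exactly when $z\in\widetilde L_\sigma$. A uniformly random translate of $\mathbb Z^\sigma$ has on average $Z(\sigma)$ points in $\widetilde L_\sigma$. Hence $L$ is covered by at most $Z(\sigma)$ compact convex sets of the form
\[
L^z=\{x\in L:(x_i)_{i\in\sigma}\in z-[0,1]^\sigma\},\qquad z\in\widetilde L_\sigma.
\]
If $k=0$, the only such set is $L$.

\smallskip
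\emph{Step 3: covering the fibres.} Suppose that $(L^z)_\tau$ contains a cube of side $s\ge32$, where $|\tau|=j\ge1$. Since the coordinates in $\sigma$ vary by at most $1$ on $L^z$, the sets $\tau$ and $\sigma$ are disjoint. By the definition of $\widetilde L$, the set $(L^z)_\tau$ lies in the fibre of $\widetilde L_{\sigma\cup\tau}$ over $z$. Lemma \ref{volumes}(b) and the maximality of $\sigma$ give
\[
s^j\le\binom{k+j}j\frac{Z(\sigma\cup\tau)}{Z(\sigma)}\le\binom{k+j}j4^j\le\big(4e(1+k/j)\big)^j.
\]
Thus $s\le11+11k/j$, and so $j\le22k/s$. By Lemma \ref{regular}, each $L^z$ splits into at most $e^{b_rk}$ sets of diameter at most $256$. By \eqref{gain}, the total number of sets is at most $Z(\sigma)e^{b_rk}\le N$.

\smallskip
For the second assertion, choose $d$ and $\ff\in(B_{E^*})^d$ with $\vol(\ff(K))^{1/d}N^{-1/d}>\frac{2e}6V(N)$, and let $\rho=\frac1d\sum\delta_{f_i}$. By \eqref{ball}, $K$ is not covered by at most $N$ balls of radius $V(N)/6$ for $\|\cdot\|_{\rho,1}$. Since $\|\cdot\|_{\rho,1}\le\|\cdot\|_{\rho,r}$, the assertion follows.
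\end{proof}

\subsection{Part II: From partitions to couplings}
Fix $x_1,\dots,x_{2n}\in E$ and $p<r\le2p$. For $N\in\mathbb N$, define
\begin{equation}\label{defQ}
Q(N)=\sup_{\rho\in\mathcal R}\ \inf_{\mathcal Z\subset E,\ |\mathcal Z|\le N}\left(\frac1{2n}\sum_{a=1}^{2n}\min_{z\in\mathcal Z}\|x_a-z\|_{\rho,r}^r\right)^{1/r}.
\end{equation}
For a nonnegative vector $h\in\R^{2n}$ whose entries average to $1$, let $\lambda_h=\frac1{2n}\sum_ah_a\delta_{x_a}$. Let $\mathbf 1=(1,\dots,1)$ and $\chi=(\varepsilon_1,\dots,\varepsilon_n,-\varepsilon_1,\dots,-\varepsilon_n)$, where the $\varepsilon_i$ are independent uniform signs.

\begin{proposition}\label{sampling}
With $J=\lfloor\log_2n\rfloor$, we have
\[
\big(\E\,\Sd_p^p(\lambda_{\mathbf 1+\chi},\lambda_{\mathbf 1-\chi})\big)^{1/p}\le8\sum_{j=0}^JQ(2^j)\left(\frac{2^j}n\right)^{1/p-1/r}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one matrix for all functionals.} To each partition of $[2n]$ into at most $2^j$ blocks, associate the matrix that averages a vector over each block. Let $\mathcal C_j$ be the convex hull of these matrices. Every $P\in\mathcal C_j$ is symmetric and stochastic, is a contraction for $\|\cdot\|_2$, and has $\|P\|_{\mathrm{HS}}^2\le2^j$.

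Given $\rho$ and $\mathcal Z$, group the indices according to the nearest point of $\mathcal Z$. The triangle inequality then shows that
\[
\min_{P\in\mathcal C_j}\frac1{2n}\sum_{a,b}P(a,b)\|x_a-x_b\|_{\rho,r}^r\le\big(2Q(2^j)\big)^r\qquad\text{for every }\rho\in\mathcal R.
\]
By \eqref{minimax}, there is $P_j\in\mathcal C_j$, not depending on the signs, such that
\begin{equation}\label{Pj}
\frac1{2n}\sum_{a,b}P_j(a,b)|f(x_a-x_b)|^r\le\big(2Q(2^j)\big)^r\qquad\text{for every }f\in B_{E^*}.
\end{equation}

\emph{Step 2: averaging out the signs.} Put $h^{J+1}=\mathbf 1+\chi$ and $h^j=P_jh^{j+1}$ for $j=J,\dots,0$. All entries of these vectors lie in $[0,2]$. Since $P_0$ averages over all of $[2n]$, we have $h^0=\mathbf 1$. For any matrix $B$, we have $\E\|B\chi\|_2^2\le2\|B\|_{\mathrm{HS}}^2$. Taking $B=P_j\cdots P_J$ gives
\begin{equation}\label{var}
\E\,\frac{\|h^j-\mathbf 1\|_2^2}{2n}\le\frac{2^j}n.
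\end{equation}
This also holds for $j=J+1$, when the left side equals $1$.

\smallskip
\emph{Step 3: the cost of one step.} Let $h=h^{j+1}$ and $P=P_j$. For all $a\ne b$, send mass $\frac1{2n}P(a,b)(h_a-h_b)_+$ from $x_a$ to $x_b$, and leave the rest in place. The mass that leaves index $a$ is at most $h_a/2n$, and the net gain there is $\frac1{2n}\sum_bP(a,b)(h_b-h_a)$. So this is a coupling of $\lambda_h$ and $\lambda_{Ph}$. By the symmetry of $P$, its cost for $f\in B_{E^*}$ is
\begin{align*}
\frac1{4n}\sum_{a,b}P(a,b)|h_a-h_b||f(x_a-x_b)|^p
&\le\frac1{2n}\sum_{a,b}P(a,b)|h_a-1||f(x_a-x_b)|^p\\
&\le\left(\frac1{2n}\sum_a|h_a-1|^{r/(r-p)}\right)^{1-p/r}\big(2Q(2^j)\big)^p\\
&\le\left(\frac{\|h-\mathbf 1\|_2^2}{2n}\right)^{1-p/r}\big(2Q(2^j)\big)^p,
\end{align*}
where the second step uses H\"older's inequality and \eqref{Pj}, and the third uses $|h_a-1|\le1$ and $r/(r-p)\ge2$. The last bound does not depend on $f$. By Jensen's inequality and \eqref{var},
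\[
\big(\E\,\Sd_p^p(\lambda_{h^{j+1}},\lambda_{h^j})\big)^{1/p}\le2Q(2^j)\left(\frac{2^{j+1}}n\right)^{1/p-1/r}\le4Q(2^j)\left(\frac{2^j}n\right)^{1/p-1/r}.
\]
Summing over $j$ bounds $(\E\,\Sd_p^p(\lambda_{\mathbf 1+\chi},\lambda_{\mathbf 1}))^{1/p}$. Since $-\chi$ has the same law as $\chi$, the triangle inequality completes the proof.
\end{proof}

\subsection{Part III: Proof of the upper bound}
\begin{proof}
Let $x_1,\dots,x_{2n}$ be independent samples of $\mu\in\mathcal P(K)$, independent of the signs. Then $(\lambda_{\mathbf 1+\chi},\lambda_{\mathbf 1-\chi})$ has the law of $(\mu_n,\mu_n')$. Take $r=2p$. By Theorem \ref{entropy}, $Q(N)\le C_pV(N)$ for every outcome of the samples. Lemma \ref{dual} and Proposition \ref{sampling}, applied conditionally on the samples, give
\begin{equation}\label{sum}
\big(\E\,\Sd_p^p(\mu,\mu_n)\big)^{1/p}\le C_p\sum_{j=0}^JV(2^j)\left(\frac{2^j}n\right)^{1/(2p)}.
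\end{equation}
Let $d_0=\lfloor2p\rfloor+1$. Separating the terms with $d\ge d_0$ in \eqref{defV}, we get for $2^j\le n$
\[
V(2^j)\le\left(\frac n{2^j}\right)^{1/d_0}V(n)+\sum_{d\le2p}v_d2^{-j/d}.
\]
Insert this in \eqref{sum}. Since $1/d_0<1/(2p)$, the first term contributes at most $C_pV(n)$. Each $d<2p$ contributes at most $C_pv_1n^{-1/(2p)}$. If $d=2p$ is an integer, it contributes at most $C_p(J+1)v_{2p}n^{-1/(2p)}$. This is the required bound.
\end{proof}

\section{Proof of lower bound in Theorem \ref{main}}\label{lower}
We treat the two terms of $\Psi$ separately. The arguments are of the kind used for minimax bounds in $W_p$; see \cite{SP}.

\begin{proof}
Fix an estimator $\widehat\mu$. Let $\ff\in(B_{E^*})^d$ satisfy $w:=\vol(\ff(K))^{1/d}>0$, and put $\rho=\frac1d\sum\delta_{f_i}$ and $\epsilon=w(16n)^{-1/d}/(2e)$. All distances in this and the next paragraph refer to $\|\cdot\|_{\rho,1}$. By \eqref{ball}, fewer than $16n$ balls of radius $\epsilon$ cannot cover $K$. So there is a set $\mathcal X\subset K$ of $16n$ points at mutual distances at least $\epsilon$.

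Let $Y_1,\dots,Y_{2n}$ be independent and uniform on $\mathcal X$, and let $\mu=\frac1{2n}\sum_i\delta_{Y_i}$. Generate the sample as $Y_{I_1},\dots,Y_{I_n}$, with independent uniform indices. Let $F$ be the set of points $Y_i$ whose index was not drawn, and let $U$ be the union of the open balls of radius $\epsilon/2$ around the points of $F$. Then $\mu(F)\ge1/2$. Given the indices and the sample, each undrawn $Y_i$ is still uniform on $\mathcal X$. The $16n$ possible balls are disjoint, so $\E\,\widehat\mu(U)\le2n/16n=1/8$.

Every coupling of $\mu$ and $\widehat\mu$ gives mass at least $\frac12-\widehat\mu(U)$ to $F\times U^c$. Averaging over the random choice of $\mu$, we obtain
\begin{equation}\label{lowT}
\sup_{\mu\in\mathcal P(K)}\E\,\mathcal T_{\rho,1}(\mu,\widehat\mu)\ge\frac38\cdot\frac\epsilon2\ge c\,w\,n^{-1/d}.
\end{equation}
Since $\Sd_p\ge\Sd_1\ge\mathcal T_{\rho,1}$, taking the supremum over $d$ and $\ff$ gives the lower bound $cV(n)$.

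For the second term, choose $x,y\in K$ with $\|x-y\|\ge v_1/2$. Let $h=1/(8\sqrt n)$ and $\mu_\pm=(\frac12\pm h)\delta_x+(\frac12\mp h)\delta_y$. Testing with a functional that norms $x-y$ gives
\[
\Sd_p(\mu_+,\mu_-)\ge(2h)^{1/p}v_1/2\ge v_1n^{-1/(2p)}/8.
\]
The relative entropy of $\mu_+$ with respect to $\mu_-$ is at most $4h^2/(\frac14-h^2)\le18h^2$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $3/8$. The triangle inequality then gives
\[
\E_{\mu_+}\Sd_p(\mu_+,\widehat\mu)+\E_{\mu_-}\Sd_p(\mu_-,\widehat\mu)\ge\tfrac58\,\Sd_p(\mu_+,\mu_-),
\]
which yields the lower bound $cv_1n^{-1/(2p)}$.
\end{proof}

\section{Proof of Theorem \ref{CW}}\label{CWsec}

\subsection{Part I: Upper bound}
Theorem \ref{entropy} allows us to reduce to logarithmic dimension by a random linear map, as in \cite{JL}. In that dimension we use smoothing and Fourier analysis, as in the finite-dimensional theorem of \cite{BG}.

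\begin{proof}
Let $N=\delta^{-1/a}$, where the universal constant $a$ is chosen below. If $N<2$, then $\Sd_2\le1\le2V(N)$, so assume that $N\ge2$. Let $\mu,\nu\in\mathcal P(K)$ satisfy $\Md(\mu,\nu)\le\delta$. Fix $\rho\in\mathcal R$ and write $\|\cdot\|_\rho=\|\cdot\|_{\rho,2}$.

By Theorem \ref{entropy}, there is a Borel map $z:K\to K$ with at most $N$ values such that $\|x-z(x)\|_\rho\le\epsilon$ on $K$, where $\epsilon=CV(N)\ge1/N$. By Lemma \ref{dual}, it suffices to prove that $\mathcal T_{\rho,2}(\mu,\nu)\le(28\epsilon)^2$.

\smallskip
\emph{Step 1: reducing the dimension.} Choose an integer $m\le C\log N$ such that a standard Gaussian vector $G$ in $\R^m$ satisfies $\frac12\sqrt m\le\|G\|_2\le2\sqrt m$ with probability at least $1-N^{-8}$. Let $M=\lceil N^{12}\rceil$, draw $f_1,\dots,f_M$ independently from $\rho$, and put $Rx=M^{-1/2}(f_i(x))_{i\le M}$. Let $\Gamma$ be an independent $m\times M$ matrix with independent $N(0,1/m)$ entries, and let $T=\Gamma R:E\to\R^m$.

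Fix $w\in B_E$. By Chebyshev's inequality, $\big|\|Rw\|_2^2-\|w\|_\rho^2\big|>\epsilon^2$ with probability at most $1/(M\epsilon^4)\le N^{-8}$. So, with probability at least $1-2N^{-8}$,
\[
\tfrac12(\|w\|_\rho-\epsilon)\le\|Tw\|_2\le2(\|w\|_\rho+\epsilon).
\]
Also $\|R\|\le1$ and $\E\|\Gamma\|_{\mathrm{HS}}^2=M$. By the union bound and Markov's inequality, the following statements fail with probabilities at most $1/32$, $1/16$ and $1/2$, respectively.
\begin{enumerate}
\item[(i)] $\|z(x)-z(y)\|_\rho\le2\|T(z(x)-z(y))\|_2+\epsilon$ for all $x,y\in K$.
\item[(ii)] $(\mu+\nu)\{x:\|T(x-z(x))\|_2>4\epsilon\}\le N^{-2}$.
\item[(iii)] $\|T\|\le2N^6$.
\end{enumerate}
Fix a map $T$ satisfying all three.

\smallskip
\emph{Step 2: comparing smoothed densities.} Let $X\sim\mu$ and $Y\sim\nu$ be independent of $G$, put $\beta=\epsilon/\sqrt m$, and let $g,h$ be the densities of $TX+\beta G$ and $TY+\beta G$. The functional $\langle\xi,T\,\cdot\,\rangle$ has norm at most $\|T\|\|\xi\|_2$. Hence the characteristic functions of $TX$ and $TY$ differ at $\xi$ by at most $\delta\|T\|\|\xi\|_2$. By Plancherel's theorem,
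\[
\int(g-h)^2\le\frac{\delta^2\|T\|^2}{(2\pi)^m}\int\|\xi\|_2^2\,e^{-\beta^2\|\xi\|_2^2}\,d\xi=\frac{\delta^2\|T\|^2m^2}{2\epsilon^2}\,(4\pi\beta^2)^{-m/2}.
\]
Let $U$ be the union of the Euclidean balls of radius $6\epsilon$ around the points $Tz(x)$. Since $\vol(B_2^m)\le(2\pi e/m)^{m/2}$, we have $\vol(U)\le N(72\pi e\beta^2)^{m/2}$. The Cauchy--Schwarz inequality gives
\[
\int_U|g-h|\le\sqrt N\,(18e)^{m/4}\,\frac{\|T\|m}\epsilon\,\delta\le N^{a-2}\delta=N^{-2}
\]
for a universal $a$, by (iii) and the bounds $m\le C\log N$ and $\epsilon\ge1/N$. By (ii) and the choice of $m$, we also have $\int_{U^c}(g+h)\le2N^{-2}$. Therefore $\int|g-h|\le3N^{-2}$.

\smallskip
\emph{Step 3: the coupling.} By maximal coupling and gluing, we can realize $X$, $Y$ and standard Gaussian vectors $G,G'$ on one probability space so that $TX+\beta G=TY+\beta G'$ with probability at least $1-\frac32N^{-2}$. Outside an event of probability at most $4N^{-2}$, this equality holds together with
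\[
\|T(X-z(X))\|_2,\ \|T(Y-z(Y))\|_2\le4\epsilon,\qquad\|\beta G\|_2,\ \|\beta G'\|_2\le2\epsilon.
\]
Then $\|T(z(X)-z(Y))\|_2\le12\epsilon$, and (i) gives $\|X-Y\|_\rho\le27\epsilon$. On the exceptional event, $\|X-Y\|_\rho\le1$. Hence $\E\|X-Y\|_\rho^2\le(27\epsilon)^2+4N^{-2}\le(28\epsilon)^2$.
\end{proof}

\subsection{Part II: Lower bound}
\begin{proof}
Let $N$ be a power of two with $8\delta^{-2}\le N<16\delta^{-2}$, so that $N^4\le\delta^{-24}$. Fix $\ff\in(B_{E^*})^d$ with $w=\vol(\ff(K))^{1/d}>0$, and put $\rho=\frac1d\sum\delta_{f_i}$ and $\epsilon=wN^{-4/d}/(4e)$.

Draw $2N$ independent uniform points of $\ff(K)$, and choose preimages $x_1,\dots,x_N$, $y_1,\dots,y_N$ in $K$. The midpoints $z_{jl}=(x_j+y_l)/2$ belong to $K$. For two distinct pairs of indices, condition on all the random points except one that occurs in only one of the two midpoints. By \eqref{ball}, these midpoints are within $\|\cdot\|_{\rho,1}$-distance $\epsilon$ with probability at most $(4e\epsilon/w)^d=N^{-4}$. So we can fix an outcome in which all $N^2$ midpoints are at mutual distances greater than $\epsilon$.

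Let $H$ be the tensor product of a Hadamard matrix of order $N/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its entries are signs that sum to zero, and its operator norm is $\sqrt{2N}$. The probability measures
\[
\mu_\pm=\frac1{N^2}\sum_{j,l}(1\pm H_{jl})\,\delta_{z_{jl}}
\]
are supported on disjoint sets of midpoints. Hence $\Sd_2(\mu_+,\mu_-)\ge\mathcal T_{\rho,1}(\mu_+,\mu_-)\ge\epsilon$.

On the other hand, for every $f\in B_{E^*}$ and $t\in\R$,
\[
\left|\int e^{itf}\,d(\mu_+-\mu_-)\right|=\frac2{N^2}\Big|\sum_{j,l}H_{jl}\,e^{itf(x_j)/2}e^{itf(y_l)/2}\Big|\le\sqrt{8/N}\le\delta.
\]
Let $D$ be the difference of the distribution functions of $f_\#\mu_+$ and $f_\#\mu_-$, so that $W:=\int|D|$ is the $W_1$ distance between these measures. The function $D$ vanishes outside an interval of length $1$, and its Fourier transform is bounded by $\min\{W,\delta/|t|\}$. Thus
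\[
W^2\le\int D^2\le\frac1{2\pi}\int_\R\min\{W^2,\delta^2/t^2\}\,dt=\frac2\pi W\delta.
\]
It follows that $\Md(\mu_+,\mu_-)\le\delta$, and so $\omega_K(\delta)\ge\epsilon$. Taking the supremum over $d$ and $\ff$ gives $\omega_K(\delta)\ge V(N^4)/(4e)\ge V(\delta^{-24})/(4e)$.
\end{proof}

\section{Some consequences}\label{examples}
We first record how to estimate $v_d$. The support function of $\ff(K)$ at $u\in\R^d$ is $\sup_{x\in K}\sum u_if_i(x)$. Urysohn's inequality \cite[Chapter 1]{Pisier} therefore gives
\begin{equation}\label{urysohn}
\vol\big(\ff(K)\big)^{1/d}\le\frac Cd\,\E\sup_{x\in K}\sum_{i=1}^dg_if_i(x),
\end{equation}
where the $g_i$ are independent standard Gaussian variables. Also, for $\beta\ge0$ and $n\ge3$,
\begin{equation}\label{power}
\sup_{d\ge1}d^{-\beta}n^{-1/d}\asymp(\log n)^{-\beta}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{banach}]
Write $V=V_{B_E}$.

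(a) The lower bound follows from Theorem \ref{main}. For the upper bound, an Auerbach basis of a $d$-dimensional subspace and the Hahn--Banach theorem provide $\ff$ such that $\ff(B_E)$ contains the unit ball of $\ell_1^d$. Hence $2/d\le v_d\le2$ for all $d$. Treating $d\ge m$ and $d<m$ separately in \eqref{defV}, we obtain
\begin{equation}\label{slow}
V(N/t)\le m\,t^{1/m}\,V(N)\qquad(m\in\mathbb N,\ 1\le t\le N).
\end{equation}
Choose $r$ with $p<r<\min\{q,2p\}$, and then $m$ with $r(1+1/m)<q$ and $1/m<1/p-1/r$. For points $x_1,\dots,x_{2n}\in E$, put $\Lambda=(\frac1{2n}\sum\|x_a\|^q)^{1/q}$. We claim that the quantity \eqref{defQ} satisfies $Q(N)\le C_{p,q}\Lambda V(N)$.

By scaling, assume that $\Lambda=1$. Fix $\rho$. For each $i\ge0$ with $2^{i+2}\le N$, Theorem \ref{entropy} gives a net of $2^iB_E$ for $\|\cdot\|_{\rho,r}$, with at most $N2^{-i-2}$ points and radius $C_r2^iV(N2^{-i-2})$. Let $\mathcal Z$ consist of these nets and the origin, so that $|\mathcal Z|\le N$. If $2^{i+2}>N$, then \eqref{slow} gives $2=V(1)\le m2^{(i+2)/m}V(N)$. By this and \eqref{slow}, for every $i\ge0$ each point of $2^iB_E$ is within $C_{p,q}2^{i(1+1/m)}V(N)$ of $\mathcal Z$. The proportion of the $x_a$ outside $2^{i-1}B_E$ is at most $2^{-(i-1)q}$. Summing over dyadic shells proves the claim, because $r(1+1/m)<q$.

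Now let the $x_a$ be independent samples of $\mu$, so that $\E\Lambda^p\le1$. Lemma \ref{dual}, Proposition \ref{sampling} and \eqref{slow} give
\[
R_n\le C_{p,q}V(n)\sum_{j=0}^J\left(\frac{2^j}n\right)^{1/p-1/r-1/m},
\]
and the sum is bounded in terms of $p$ and $q$.

(b) If $E^*$ has type $t$, then $\E\|\sum_{i\le d}g_if_i\|\le C_{E,t}\,d^{1/t}$ for $f_i\in B_{E^*}$. So $v_d\le C_{E,t}\,d^{-(1-1/t)}$ by \eqref{urysohn}.

Conversely, by the Maurey--Pisier theorem \cite{MP}, $\ell_s$ is finitely representable in $E^*$. So for each $d$ there are $f_1,\dots,f_d\in B_{E^*}$ with
\[
\Big\|\sum u_if_i\Big\|\ge\tfrac12\|u\|_s\ge\tfrac12d^{-(1-1/s)}\|u\|_1\qquad(u\in\R^d).
\]
The closure of $\ff(B_E)$ then contains a cube of side $d^{-(1-1/s)}$, whence $v_d\ge d^{-(1-1/s)}$. The statements follow from \eqref{power}, part (a), and Theorem \ref{CW} applied to $\frac12B_E$.

(c) By these bounds, $V(n)\to0$ if and only if $s>1$. A Banach space has nontrivial type if and only if its dual does \cite[Chapter 13]{DJT}. Now apply (a) and Theorem \ref{CW}.
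\end{proof}

The volume formula also applies to the $k$-dimensional distance of Paty and Cuturi.

\begin{corollary}\label{hilbert}
Let $K$ lie in a Hilbert space $\mathcal H$, and let $1\le k\le\dim\mathcal H$ and $n\ge2$. Then
\[
c\sqrt k\,\sup_{d\ge k}\frac{v_d}{n^{1/d}}\le\sup_{\mu\in\mathcal P(K)}\big(\E\,SRW_k^2(\mu,\mu_n)\big)^{1/2}\le C\sqrt k\left(\sup_{d\ge1}\frac{v_d}{n^{1/d}}+\frac{v_1\log n}{n^{1/4}}\right).
\]
In particular, if $\dim K\ge\max\{k,5\}$, the two sides agree up to a universal constant for all sufficiently large $n$.
\end{corollary}

\begin{proof}
The upper bound follows from $SRW_k\le\sqrt k\,\Sd_2$ and Theorem \ref{main}. For the lower bound, Gram--Schmidt orthonormalization of linearly independent $f_1,\dots,f_d\in B_{\mathcal H}$ does not decrease $\vol(\ff(K))$, so it is enough to consider orthonormal tuples. Let $d\ge k$ and $\rho=\frac1d\sum\delta_{f_i}$. Averaging over the subspaces spanned by $k$ of the $f_i$ gives $SRW_k^2\ge k\,\mathcal T_{\rho,2}\ge k\,\mathcal T_{\rho,1}^2$, and \eqref{lowT} applies. The last statement holds because $v_d>0$ for $d=\max\{k,5\}$.
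\end{proof}

\begin{remark}[Ellipsoids]
Let $K=AB_{\mathcal H}$, where $A$ is a positive compact operator with eigenvalues $a_1\ge a_2\ge\cdots$. Then $\vol(\ff(K))=\vol(B_2^d)\|Af_1\wedge\dots\wedge Af_d\|$, which is largest at the leading eigenvectors. Hence
\[
V_K(n)\asymp\sup_{d\ge1}\frac1{\sqrt d}\left(\frac{a_1\cdots a_d}n\right)^{1/d}.
\]
The rate is $(\log n)^{-\beta-1/2}$ when $a_j=j^{-\beta}$ with $\beta>0$, and $(\log n)^{-1/4}e^{-\sqrt{2\gamma\log n}}$ when $a_j=e^{-\gamma j}$ with $\gamma>0$. In the second case, an entropy bound that lost a constant factor in $\log N$ would not give the correct exponent.
\end{remark}

\begin{remark}[Cut distance]
Let $E=L_1[0,1]$ and $K=\{x:|x|\le1\text{ a.e.}\}$. A random element of $K$ is a bounded kernel, and $\Sd_1$ is equivalent to the cut distance in which only the rows may be rearranged. Inequality \eqref{urysohn} gives $v_d\le Cd^{-1/2}$. The Rademacher functions and Khintchine's inequality give $v_d\ge cd^{-1/2}$. So the rate is $(\log n)^{-1/2}$, the order familiar from the sampling and estimation of graphons \cite{BCLSV,KV}. This rate and the rate on the Hilbert ball thus come from the same volume estimate.
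\end{remark}

\end{document}
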